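\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}^\star}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}
\newtheorem{assumpt}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{exam}[theo]{Example}
\numberwithin{equation}{section}

\title{Adam-family Methods with Decoupled Weight Decay\\ beyond the Stability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Xiao and Toh proved that Adam-family methods with decoupled weight decay approach the stationary set of a nonsmooth nonconvex problem with non-diminishing stepsizes. Their theorem needs every step to contract the gap between the iterate and the rescaled momentum. For the AdamD method this means $\eta<2\varepsilon/\sigma$, where $\sigma$ is the weight decay and $\varepsilon\approx10^{-8}$ is the safeguard parameter. We show that contraction in the mean suffices, and we allow unbounded noise. For AdamD with a small fixed second-moment parameter, the admissible range becomes $\eta<2(s+\varepsilon)/\sigma$, where $s^2$ is a lower bound on the coordinatewise second moments of the stochastic subgradients. In this range the rescaled momentum approaches the stationary set almost surely, and the iterates do so in probability. The constant $2(s+\varepsilon)/\sigma$ is optimal. We also identify an explicit exponent $\kappa$ that governs the almost sure behavior of the iterates. With bounded noise and momentum stepsizes $k^{-\gamma}$, they approach the stationary set almost surely if $\gamma\kappa>1$, and can be almost surely unbounded if $\gamma\kappa<1$.
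\end{abstract}

\section{Introduction}
This paper concerns stochastic methods for the regularized problem
\begin{equation}\label{UOP}\tag{UOP}
\min_{x\in\R^n}\quad \phi(x):=f(x)+\frac{\sigma}{2}\norm{x}^2,
\end{equation}
in which $f$ is locally Lipschitz and $\sigma>0$ is the weight decay parameter. Neither smoothness nor convexity of $f$ is assumed.

Building on Adam \cite{KB} and AdamW \cite{LH}, Ding, Xiao and Toh \cite{DXT} introduced the framework
\begin{equation}\label{FW}\tag{AFMDW}
\left\{\begin{aligned}
&g_k=d_k+\xi_{k+1},\\
&m_{k+1}=(1-\theta_k)m_k+\theta_kg_k,\\
&x_{k+1}=x_k-\eta_kH(v_{k+1})\odot(m_{k+1}+\sigma x_k).
\end{aligned}\right.
\end{equation}
The vector $d_k$ is an inexact generalized gradient of $f$ at $x_k$, the vector $\xi_{k+1}$ is noise, and $H(v_{k+1})$ is a positive preconditioner computed from an estimator $v_{k+1}$. The principal instance is their AdamD method, for which
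\begin{equation}\label{AdamD}
v_{k+1}=(1-\beta)v_k+\beta g_k^2,\qquad H(v)=(\sqrt v+\varepsilon)^{-1},
\end{equation}
with fixed $\beta\in(0,1)$ and $\varepsilon>0$. We call a sequence \emph{asymptotically stationary} if it is bounded, all its cluster points are stationary for \eqref{UOP}, and the values of $\phi$ along it converge.

\paragraph{Existing works on nonsmooth Adam-family methods}
The differential inclusion method \cite{BHS} gives asymptotic stationarity of bounded SGD sequences on path-differentiable functions with the weak Sard property \cite{BP,DDKL}. It was extended to Adam-family methods with diminishing single-timescale stepsizes in \cite{XHLT}, and stability for small stepsizes was studied in \cite{XHT}. More recently, Liu \cite{Liu} analyzed Adam under heavy-tailed noise for a relaxed notion of stationarity. Jiang and Xiao \cite{JX} proved almost sure convergence to a neighborhood of a solution for methods with AdamW-type decay, under an aiming condition.

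The closest result to ours is the main theorem of \cite{DXT}, Theorem 3.8 there. It states that $\{x_k\}$ is almost surely asymptotically stationary when the iterates and the noise are uniformly bounded, $\sum_k\theta_k=\infty$, $\theta_k\log k\to0$, and
\begin{equation}\label{old}
0<\varepsilon_v\le H(v_k)\le M_v,\qquad 0<\inf_k\eta_k\le\sup_k\eta_k<\frac{2}{\sigma M_v}.
\end{equation}
We know of no valid guarantee for \eqref{FW} with constant stepsizes above this bound.

\paragraph{Challenges from large non-diminishing stepsizes}
For AdamD one has $M_v=1/\varepsilon$, so \eqref{old} requires $\eta_k<2\varepsilon/\sigma$. With the parameters of the image classification experiments in \cite{DXT}, this bound is $4\times10^{-6}$, while the stepsizes searched there range from $5\times10^{-5}$ to $10^{-1}$.

The origin of \eqref{old} is visible in the change of variables used in \cite{DXT}. Put
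\[
y_k:=-m_k/\sigma,\qquad z_k:=x_k-y_k,\qquad a_k:=\sigma\eta_kH(v_{k+1}).
\]
Then \eqref{FW} is equivalent to
\begin{align}
y_{k+1}&=y_k-\frac{\theta_k}{\sigma}\,(d_k+\sigma y_k+\xi_{k+1}),\label{yrec}\\
z_{k+1}&=(1-a_k)\odot\Big(z_k+\frac{\theta_k}{\sigma}(g_k-m_k)\Big).\label{zrec}
\end{align}
Under \eqref{old} every step of \eqref{zrec} contracts. Hence $z_k\to0$, and \eqref{yrec} is an inexact SGD iteration.

In general $M_v$ cannot be lowered, even for large $k$. If a coordinate of $g_k$ vanishes with probability bounded away from zero, then long runs of zeros bring that coordinate of $v_k$ arbitrarily close to $0$ infinitely often. When $\sigma\eta>2\varepsilon$, such runs amplify $z_k$ exponentially, and we will see that $z_k\to0$ can be false. This leads to the question:
\begin{quote}
How large can non-diminishing stepsizes in \eqref{FW} be, and in what sense does the method converge when individual steps no longer contract?
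\end{quote}

\paragraph{Contributions}
Our answer has three parts. Table \ref{tab} displays it for AdamD.
\begin{itemize}
\item {\bf Convergence under contraction in the mean}

Theorem \ref{main} replaces \eqref{old} by a contraction condition on a moment of any order $p>0$, and permits unbounded noise and unbounded iterates. The sequence $\{y_k\}$ is still almost surely asymptotically stationary, and $x_k-y_k\to0$ in probability. If $\sum_k\theta_k^p<\infty$, then $x_k-y_k\to0$ almost surely. The theorem contains \cite[Theorem 3.8]{DXT}.

\item {\bf A stepsize range that does not vanish with $\varepsilon$}

Let $s^2$ be a lower bound on the conditional second moments of the coordinates of $g_k$. For AdamD with small $\beta$, we verify the contraction condition whenever $\sigma\eta<2(s+\varepsilon)$ (Theorem \ref{app}). For bounded or sub-Gaussian noise it holds for every $p$ below the exponent $\kappa$ defined in \eqref{kappa}. We also give an explicit sufficient condition on $\beta$.

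\item {\bf Sharpness of both thresholds}

If $\sigma\eta>2(s+\varepsilon)$, then on a strongly convex problem $|x_k|\to\infty$ and $y_k$ tends to a non-stationary point (Theorem \ref{diverge}). Below this threshold, with $\theta_k=(k+1)^{-\gamma}$, the iterates pass from almost sure unboundedness to almost sure asymptotic stationarity at $\gamma=1/\kappa$ (Corollary \ref{dich}).
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{AdamD with bounded subgradients, constant $\eta$, small $\beta$, $s>0$ and $\theta_k=(k+1)^{-\gamma}$. ``Stationary'' means almost surely asymptotically stationary. In the first three rows, $x_k-y_k\to0$ in probability.}
\label{tab}
\begin{tabular}{l|lll}
\hline
Regime & $\{y_k\}$ & $\{x_k\}$ & Reference\\ \hline
$\sigma\eta<2\varepsilon$ & stationary & stationary & \cite{DXT}\\
$\sigma\eta<2(s+\varepsilon)$, $\gamma\kappa>1$ & stationary & stationary & Theorem \ref{app}\\
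$\sigma\eta<2(s+\varepsilon)$, $\gamma\kappa<1$ & stationary & can be unbounded & Corollary \ref{dich}\\
$\sigma\eta>2(s+\varepsilon)$ & can have a wrong limit & can diverge & Theorem \ref{diverge}\\ \hline
\end{tabular}
\end{table}

Several of our ideas have antecedents. Power tails of affine recursions that contract only on average go back to Kesten and Goldie \cite{Kes,Gol}, and were brought to stochastic optimization in \cite{GSZ,HM}. Moment stability of random products under an excitation condition is classical in adaptive filtering \cite{Guo}. The role of Adam's preconditioner in curvature-driven instability is studied in \cite{Coh,Bai,FY}. That a slow variable sees a fast one only through its occupation measure is the usual averaging principle; see \cite{Bor}.

\paragraph{Organization}
Section 2 collects notation and the results we quote. Section 3 proves the general convergence theorem, and Section 4 applies it to AdamD and related methods. Section 5 contains the matching negative results. Section 6 concludes.

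\section{Preliminaries}

\subsection{Notations}
The product $\odot$, powers, and inequalities between vectors are taken coordinatewise. We write $\E_k$ and $\PP_k$ for conditioning on the $k$-th member of a filtration $\{\F_k\}$. The sequence $\{\theta_k\}$ is always deterministic and positive, with $\theta_k\to0$ and $\sum_k\theta_k=\infty$. Set
\[
t_k:=\sum_{j<k}\theta_j,\qquad J_\nu:=\{k:\nu\le t_k<\nu+1\}\quad(\nu\in\mathbb N).
\]
For large $\nu$, the window $J_\nu$ is finite and nonempty, and $\sum_{k\in J_\nu}\theta_k\le2$.

\begin{defin}
A sequence $\{e_k\}$ is \emph{negligible} if, for every $T>0$,
\[
\lim_{l\to\infty}\ \sup_{k\ge l,\ t_k\le t_l+T}\Big\Vert\sum_{j=l}^k\theta_je_j\Big\Vert=0.
\]
It \emph{vanishes in density} if $\lim_{\nu\to\infty}\sum_{k\in J_\nu}\theta_k\one\{\norm{e_k}>\tau\}=0$ for every $\tau>0$.
\end{defin}
A bounded sequence that vanishes in density satisfies $\sum_{k\in J_\nu}\theta_k\norm{e_k}\to0$, and is therefore negligible.

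\begin{lem}\label{avg}
If $\{e_k\}$ is negligible and $u_{k+1}=(1-\theta_k)u_k+\theta_ke_k$, then $u_k\to0$.
\end{lem}
\begin{proof}
Take $l$ such that $\theta_j\le1$ for $j\ge l$, and let $T_k=\sum_{j=l}^{k-1}\theta_je_j$. Then $u_{k+1}-T_{k+1}=(1-\theta_k)(u_k-T_k)-\theta_kT_k$, which gives
\[
\norm{u_k}\le e^{-(t_k-t_l)}\norm{u_l}+2\max_{l\le j\le k}\norm{T_j}.
\]
Apply this on consecutive stretches with $1\le t_k-t_l\le2$. The last term tends to zero, so $u_k\to0$ at the endpoints of the stretches. The same bound then covers the indices in between.
\end{proof}

\subsection{Probability theory}
\begin{defin}
A martingale difference sequence $\{\xi_k\}$ is \emph{admissible of order} $q\in[2,\infty]$ if, for some constant $\Gamma$ and all $k$, one of the following holds.
\begin{enumerate}
\item $q<\infty$, $\E_k\norm{\xi_{k+1}}^q\le\Gamma$, and $\sum_k\theta_k^{1+q/2}<\infty$.
\item $q=\infty$, $\E_ke^{\langle u,\xi_{k+1}\rangle}\le e^{\Gamma\norm u^2}$ for all $u\in\R^n$, and $\theta_k\log k\to0$.
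\end{enumerate}
\end{defin}
The second case includes uniformly bounded noise, and it bounds the conditional moments of every order. In both cases
\begin{equation}\label{expsum}
\sum_ke^{-c/\theta_k}<\infty\qquad\text{for every }c>0.
\end{equation}

\begin{prop}[Propositions 4.2 and 4.4 in \cite{Ben}]\label{noise}
If $\{\xi_k\}$ is admissible, then $\{\xi_{k+1}\}$ is almost surely negligible.
\end{prop}

For an integrable random variable $S\ge0$, define
\begin{equation}\label{rate}
I(u):=\sup_{\lambda\ge0}\big\{-\lambda u-\log\E e^{-\lambda S}\big\}\in[0,\infty].
\end{equation}
This function is nonincreasing. Differentiating at $\lambda=0$ shows that $I(u)>0$ for $u<\E S$.

\begin{prop}[Cram\'er; Lemma 2.2.5 and Corollary 2.2.19 in \cite{DZ}]\label{cramer}
If $S_1,S_2,\dots$ are independent copies of a bounded $S\geq 0$, then $N^{-1}\log\PP(S_1+\dots+S_N\le Nu)\to-I(u)$ for every $u$.
\end{prop}

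\subsection{Nonsmooth analysis and stochastic subgradient methods}
Let $\D:\R^n\rightrightarrows\R^n$ be locally bounded, with closed graph and nonempty values. It is a \emph{conservative field} \cite{BP} for a locally Lipschitz function $h$ if, along each absolutely continuous curve $x(\cdot)$ and for almost every $t$, we have $\frac{d}{dt}h(x(t))=\langle d,\dot x(t)\rangle$ for all $d\in\D(x(t))$. Functions that have a conservative field are called path-differentiable. We write $d\in\D^\delta(x)$ if $\norm{x-x'}\le\delta$ and $\norm{d-d'}\le\delta$ for some $x'$ and some $d'\in\D(x')$.

The next statement combines Proposition 1.3, Theorem 3.6 and Proposition 3.27 of \cite{BHS}. For this inexact form see \cite[Lemma 2.21 and Theorem 2.22]{DXT}.

\begin{theo}\label{SA}
Let $\D$ be a convex-valued conservative field for $h$, and suppose $\{h(x):0\in\D(x)\}$ has empty interior. Let $\{y_k\}$ be bounded and satisfy $y_{k+1}\in y_k-c\,\theta_k(\D^{\delta_k}(y_k)+e_k)$, where $c>0$, $\delta_k\to0$, and $\{e_k\}$ is negligible. Then $0\in\D(y)$ at every cluster point $y$ of $\{y_k\}$, and $\{h(y_k)\}$ converges.
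\end{theo}

\section{Convergence with Large Non-diminishing $\{\eta_k\}$}

\subsection{Basic assumptions}
Our conditions on the objective are taken from \cite{DXT}.
\begin{assumpt}\label{Af}
\begin{enumerate}
\item The function $f$ has a convex-valued conservative field $\D_f$.
\item With $\D_\phi(x):=\D_f(x)+\sigma x$ and $\X:=\{x:0\in\D_\phi(x)\}$, the set $\phi(\X)$ has empty interior.
\end{enumerate}
\end{assumpt}
The field $\D_\phi$ is conservative for $\phi$, and ``stationary'' refers to membership in $\X$. The second item holds whenever $f$ and $\D_f$ are definable \cite[Theorem 5]{BP}.

\begin{assumpt}\label{Ag}
\begin{enumerate}
\item The sequence $\{(x_k,m_k,v_k)\}$ is adapted. Its initial value and the stepsizes are deterministic.
\item We have $d_k\in\D_f^{\delta_k}(x_k)$ with $\delta_k\to0$, and $\norm{d_k}\le M$ for a constant $M$.
\item The noise $\{\xi_k\}$ is admissible of some order $q\in[2,\infty]$.
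\end{enumerate}
\end{assumpt}
The bound on $d_k$ holds if the iterates are uniformly bounded, as in \cite[Section 3]{DXT}. It also holds, with no condition on the iterates, if $\D_f$ is bounded, as in \cite[Section 5]{DXT}.

\begin{assumpt}[Contraction in $p$-th mean]\label{Ac}
There are constants $p>0$, $\rho\in(0,1)$ and $C$ with the following property. For each coordinate $i$, writing $b_k=|1-a_{k,i}|$, there is an adapted process $W_k\ge1$ with $W_0\le C$ and
\begin{gather}
\E_k[b_k^pW_{k+1}]\le\rho W_k,\label{C1}\\
\E_kW_{k+1}\le\rho W_k+C,\qquad \E_k\big[b_k^p\norm{\xi_{k+1}}^pW_{k+1}\big]\le CW_k.\label{C2}
\end{gather}
\end{assumpt}
The essential requirement is \eqref{C1}, which implies $\E_k[(b_k\cdots b_{k+N-1})^p]\le\rho^NW_k$. The weight $W_k$ allows $b_k$ to exceed one for arbitrarily many consecutive steps. If the weights and the noise are bounded, \eqref{C2} follows from \eqref{C1} after enlarging $C$. Section 4 constructs the weights for concrete methods.

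\subsection{Estimates for the gap $z_k$}
We first dominate each coordinate of $z_k$ by a process with geometric drift.

\begin{lem}\label{drift}
Suppose Assumptions \ref{Ag} and \ref{Ac} hold. Fix a coordinate $i$, and define $r_0=1$ and $r_{k+1}=b_k\big(r_k+\theta_k(1+\norm{\xi_{k+1}})\big)$. Then:
\begin{enumerate}
\item Almost surely $\{m_k\}$ is bounded, and $|z_{k,i}|\le Br_k$ for all $k$ with a finite random constant $B$.
\item There are constants $\rho_1\in(0,1)$ and $C'$ such that $\E r_k^p\le C'\big(\rho_1^k+\sum_{j<k}\rho_1^{k-1-j}\theta_j^p\big)$.
\item There is an adapted process $U_k\ge r_k^p$ with $\E U_0<\infty$ and $\E_kU_{k+1}\le\rho_1U_k+\zeta_k$, where $\zeta_k\geq 0$ is deterministic and tends to zero.
\end{enumerate}
\end{lem}
\begin{proof}
By linearity, $m_k$ is the sum of a part driven by $\{d_k\}$ and a part driven by $\{\xi_{k+1}\}$. The first is bounded because $\theta_k\le1$ eventually. The second tends to zero by Proposition \ref{noise} and Lemma \ref{avg}. Induction in \eqref{zrec} proves item 1 with $B=\max\{|z_{0,i}|,(1+M+\sup_k\norm{m_k})/\sigma\}$.

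Fix $\rho_1\in(\rho,1)$. There is $C_1$ such that $(r+u+u')^p\le(\rho_1/\rho)r^p+C_1(u^p+u'^p)$ for all $r,u,u'\ge0$. With $C_2=C_1(\rho+C)$, conditions \eqref{C1} and \eqref{C2} give
\begin{equation}\label{dr}
\E_k[W_{k+1}r_{k+1}^p]\le\rho_1W_kr_k^p+C_2\theta_k^pW_k.
\end{equation}
Since $\E W_k\le C/(1-\rho)$ by \eqref{C2}, taking expectations and iterating proves item 2.

Finally, let $\bar\theta_k=\sup_{j\ge k}\theta_j$, $C_3=C_2/(\rho_1-\rho)$ and $U_k=W_k(r_k^p+C_3\bar\theta_k^p)$. By \eqref{dr} and \eqref{C2},
\[
\E_kU_{k+1}\le\rho_1W_kr_k^p+(C_2+\rho C_3)\bar\theta_k^pW_k+CC_3\bar\theta_k^p=\rho_1U_k+CC_3\bar\theta_k^p.\qedhere
\]
\end{proof}

When $\theta_k$ decays logarithmically, the moment bound in item 2 is too weak for the Borel--Cantelli lemma. We therefore bound the total weight of the indices at which the gap is large. The next lemma is in the spirit of Hajek's occupation time bounds \cite{Haj}. It needs no monotonicity of $\{\theta_k\}$.

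\begin{lem}\label{occ}
Let $U_k\ge0$ be adapted, with $\E U_0<\infty$ and $\E_kU_{k+1}\le\rho_1U_k+\zeta_k$, where $\rho_1\in(0,1)$ and $\zeta_k\geq 0$ is deterministic and tends to zero. If \eqref{expsum} holds, then almost surely $\{U_k\}$ vanishes in density.
\end{lem}
\begin{proof}
It suffices to treat countably many levels $\tau$, and by rescaling we may take $\tau=1$. Let $\chi_k=\one\{U_k>1\}$, so that $\chi_k\le\min\{1,U_k\}$. Choose $\omega\in(0,1]$ with $\rho_2:=(1+\omega)\rho_1<1$.

Take deterministic numbers $\omega_k\in[0,\omega]$, finitely many of them nonzero. Put $h_k=\sum_{j\ge k}\rho_2^{j-k}\omega_j$, so that $h_k=\omega_k+\rho_2h_{k+1}$. Then
\begin{align*}
(1+\omega_k\chi_k)\,\E_k[1+h_{k+1}U_{k+1}]
&\le(1+\omega_k\chi_k)(1+\rho_1h_{k+1}U_k)(1+\zeta_kh_{k+1})\\
&\le(1+\omega_kU_k+\rho_2h_{k+1}U_k)\,e^{\zeta_kh_{k+1}}
=(1+h_kU_k)\,e^{\zeta_kh_{k+1}}.
\end{align*}
Thus $(1+h_kU_k)\prod_{j<k}(1+\omega_j\chi_j)e^{-\zeta_jh_{j+1}}$ is a supermartingale. Since $1+u\ge e^{u/2}$ on $[0,1]$, we obtain
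\begin{equation}\label{mgf}
\E\exp\Big(\frac12\sum_k\omega_k\chi_k\Big)\le\exp\Big(h_0\E U_0+\sum_j\zeta_jh_{j+1}\Big)=\exp\Big(\sum_k\omega_k\hat\zeta_k\Big),
\end{equation}
where $\hat\zeta_k:=\rho_2^k\E U_0+\sum_{j<k}\rho_2^{k-1-j}\zeta_j\to0$.

Let $\vartheta_\nu=\max_{k\in J_\nu}\theta_k$. Choose $\omega_k=\omega\theta_k/\vartheta_\nu$ on $J_\nu$ and $\omega_k=0$ elsewhere. For $\delta>0$ and all large $\nu$, Markov's inequality and \eqref{mgf} yield
\[
\PP\Big(\sum_{k\in J_\nu}\theta_k\chi_k>\delta\Big)\le\exp\Big(\frac{\omega}{\vartheta_\nu}\Big(2\max_{k\in J_\nu}\hat\zeta_k-\frac\delta2\Big)\Big)\le\exp\Big(-\frac{\omega\delta}{4\vartheta_\nu}\Big).
\]
The numbers $\vartheta_\nu$ are values of $\theta_k$ at distinct indices, so these bounds are summable by \eqref{expsum}. The Borel--Cantelli lemma, applied for rational $\delta$, finishes the proof.
\end{proof}

\subsection{Convergence to $\D_\phi$-stationary points}
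Vanishing in density is enough for $\{y_k\}$ to behave like an SGD sequence.

\begin{prop}\label{dens}
Suppose Assumptions \ref{Af} and \ref{Ag} hold. Consider a sample path on which $\{y_k\}$ is bounded, $\{\xi_{k+1}\}$ is negligible, and $\{z_k\}$ vanishes in density. On this path, $\{y_k\}$ is asymptotically stationary.
\end{prop}
\begin{proof}
A diagonal argument gives $\tau_\nu\downarrow0$ such that $\sum_{k\in J_\nu}\theta_k\one\{\norm{z_k}>\tau_\nu\}\to0$. For $k\in J_\nu$, let $\tilde d_k=d_k$ if $\norm{z_k}\le\tau_\nu$, and let $\tilde d_k$ be any element of $\D_f(y_k)$ otherwise. In both cases $\tilde d_k\in\D_f^{\delta_k+\tau_\nu}(y_k)$. Hence $\tilde d_k+\sigma y_k\in\D_\phi^{\tilde\delta_k}(y_k)$ with $\tilde\delta_k=(1+\sigma)(\delta_k+\tau_\nu)\to0$.

The sequence $\{d_k-\tilde d_k\}$ is bounded and vanishes in density, so it is negligible. By \eqref{yrec},
\[
y_{k+1}\in y_k-\frac{\theta_k}{\sigma}\Big(\D_\phi^{\tilde\delta_k}(y_k)+\xi_{k+1}+d_k-\tilde d_k\Big),
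\]
and Theorem \ref{SA} applies.
\end{proof}

\begin{theo}\label{main}
Suppose Assumptions \ref{Af}, \ref{Ag} and \ref{Ac} hold. Then:
\begin{enumerate}
\item Almost surely $\{y_k\}$ is bounded, its cluster points lie in $\X$, and $\phi(y_k)$ tends to a limit $\phi_\infty$.
\item The gap $x_k-y_k$ vanishes in density almost surely, and tends to zero in probability. Consequently $\mathrm{dist}(x_k,\X)\to0$ and $\phi(x_k)\to\phi_\infty$ in probability.
\item Suppose in addition that $\sum_k\theta_k^p<\infty$, or that $\limsup_k\norm{1-a_k}_\infty<1$ almost surely. Then almost surely $x_k-y_k\to0$ and $\{x_k\}$ is asymptotically stationary.
\end{enumerate}
\end{theo}
\begin{proof}
By Lemmas \ref{drift} and \ref{occ}, almost surely $\{y_k\}$ is bounded and every coordinate of $\{z_k\}$ vanishes in density. Propositions \ref{noise} and \ref{dens} give item 1.

Lemma \ref{drift}(2) gives $\E r_k^p\to0$, so $z_k\to0$ in probability. Item 2 now follows from item 1 and the uniform continuity of $\phi$ on bounded sets.

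If $\sum_k\theta_k^p<\infty$, then Lemma \ref{drift}(2) gives $\E\sum_kr_k^p<\infty$, so $z_k\to0$ almost surely. In the other case, negligibility of the noise implies $\theta_k\xi_{k+1}\to0$. Then \eqref{zrec} gives $\norm{z_{k+1}}\le\bar\rho\norm{z_k}+o(1)$ for large $k$ and some random $\bar\rho<1$, and again $z_k\to0$. Item 3 follows from item 1.
\end{proof}

\begin{rmk}
Under the hypotheses of \cite[Theorem 3.8]{DXT}, Assumption \ref{Ag} holds with $q=\infty$, and \eqref{old} bounds $\norm{1-a_k}_\infty$ by a constant below one. So Assumption \ref{Ac} holds with $W_k\equiv1$, and Theorem \ref{main}(3) recovers that theorem.
\end{rmk}

\section{Application: Adam with Decoupled Weight Decay}

We now derive Assumption \ref{Ac} from conditions on the stochastic subgradients.

\begin{assumpt}\label{Av}
\begin{enumerate}
\item $H(v)=(\sqrt v+\varepsilon)^{-1}$, $v_0\ge0$, and $0<\underline\eta\le\eta_k\le\eta$.
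\item There are constants $\beta\in(0,1)$ and $C_v>0$, and $\F_{k+1}$-measurable vectors $w_k\ge0$, such that
\[
v_{k+1}\ge(1-\beta)v_k+\beta w_k,\qquad \E_kv_{k+1}\le(1-\beta)v_k+C_v.
\]
\item There is an integrable random variable $S\ge0$ such that $\E_ke^{-\lambda w_{k,i}}\le\E e^{-\lambda S}$ for all $k$, $i$ and $\lambda\ge0$. We write $s:=\sqrt{\E S}$.
\end{enumerate}
\end{assumpt}

Under Assumption \ref{Ag}, AdamD satisfies item 2 with $w_k=g_k^2$. For bounded $g_k$, so do three further estimators from \cite[Table 1]{DXT}: AMSGrad with $w_k=g_k^2$, AdaBelief with $w_k=(g_k-m_{k+1})^2$, and Yogi with parameter $\beta/2$ and $w_k=g_k^2/2$. The last case uses $-\mathrm{sign}(v-g^2)g^2\ge g^2-2v$.

Item 3 always holds with $S=0$. For $s>0$ it is essentially a lower bound on second moments. Indeed, if $w_{k,i}\le\bar w$ and $\E_kw_{k,i}\ge s^2$, convexity gives
\begin{equation}\label{bern}
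\E_ke^{-\lambda w_{k,i}}\le1-\frac{s^2}{\bar w}(1-e^{-\lambda\bar w}),
\end{equation}
so item 3 holds for the $\{0,\bar w\}$-valued variable $S$ with mean $s^2$. Some lower bound of this kind is needed to pass $2\varepsilon/\sigma$: if $g_k\equiv0$ and $m_0=v_0=0$, then $x_{k+1}=(1-\sigma\eta_k/\varepsilon)x_k$.

With $I$ as in \eqref{rate} and $\inf\emptyset=\infty$, define
\begin{equation}\label{kappa}
R(u):=\frac{\sigma\eta}{\sqrt u+\varepsilon}-1,\qquad
\kappa:=\inf\Big\{\frac{I(u)}{\log R(u)}:\ u\ge0,\ R(u)>1\Big\}.
\end{equation}
The ratio compares the probabilistic cost per step of holding the estimator at level $u$ with the growth of the gap at that level. If $\sigma\eta<2(s+\varepsilon)$, then $\{R>1\}$ is empty or equals $[0,u_*)$ for some $u_*<s^2$. In the latter case $\kappa\ge I(u_*)/\log R(0)$. So $\kappa>0$ in both cases.

\subsection{Contraction up to the exponent $\kappa$}

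\begin{prop}\label{verify}
Suppose Assumptions \ref{Ag} and \ref{Av} hold, $\sigma\eta<2(s+\varepsilon)$, and $0<p<\min\{\kappa,q\}$. There is $\beta_0>0$, depending only on $p,\sigma,\varepsilon,\underline\eta,\eta$ and the law of $S$, such that Assumption \ref{Ac} holds with exponent $p$ whenever $\beta\le\beta_0$. If $\sigma\eta<2\varepsilon$, it holds for every $\beta\in(0,1)$.
\end{prop}
\begin{proof}
Fix a coordinate and drop its index. Define
\[
\ell(u):=\log\max\Big\{R(u),\ 1-\frac{\sigma\underline\eta}{\sqrt u+\varepsilon},\ \frac12\Big\}.
\]
Then $b_k\le e^{\ell(v_{k+1})}$. The function $\ell$ is continuous and bounded, is negative on $[s^2,\infty)$, and tends to $0$ at infinity. Put $\bar\ell=\sup\ell$ and $A_0=s^2+1$.

\emph{Step 1: a level-dependent exponential tilt.}
We have $p\ell(u)<I(u)$ for all $u\geq0$. This is clear if $\ell(u)<0$. If $\ell(u)=0$, then $u<s^2$ and so $I(u)>0$. If $\ell(u)>0$, then $\ell(u)=\log R(u)$, and we use $p<\kappa$. Thus for each $u$ there is $\lambda\ge0$ with
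\[
\Psi(u,\lambda):=p\ell(u)+\lambda u+\log\E e^{-\lambda S}<0,
\]
and the same $\lambda$ works in a neighborhood of $u$.

Cover $[0,2A_0]$ by $O_0=(s^2,2A_0]$, with $\lambda_0=0$, and by finitely many relatively open sets $O_j\subset[0,A_0)$, with numbers $\lambda_j\ge0$, so that $\Psi(\cdot,\lambda_j)<0$ on $O_j$. Let $\{\psi_j\}$ be a Lipschitz partition of unity subordinate to this cover. By compactness there is $\delta>0$ such that
\[
\sum_j\psi_j(u)\Psi(u,\lambda_j)\le-3\delta\qquad\text{on }[0,2A_0].
\]
Set $\lambda(u)=\sum_j\psi_j(u)\lambda_j$, extended by zero. This function vanishes on $[A_0,\infty)$ and is $L$-Lipschitz for some $L>0$.

Choose $A_1\ge2A_0$ such that $e^{-\lambda_jA_1}\le(e^\delta-1)\E e^{-\lambda_jS}$ whenever $\lambda_j>0$, and let $\tilde w_k=\min\{w_k,A_1\}$. Then $\E_ke^{-\lambda_j\tilde w_k}\le e^\delta\E e^{-\lambda_jS}$ for every $j$. H\"older's inequality with the $\F_k$-measurable weights $\psi_j(v_k)$ gives
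\begin{equation}\label{tilt}
e^{p\ell(v_k)}\,\E_ke^{-\lambda(v_k)(\tilde w_k-v_k)}\le e^{-2\delta}\qquad\text{on }\{v_k\le2A_0\}.
\end{equation}

\emph{Step 2: bounded values of the estimator.}
We use an exponential test function, as is customary in large deviation theory. Let
\[
\Phi(u)=\int_u^\infty\lambda(u')\,du',\qquad G(u)=e^{\Phi(u)/\beta},\qquad \beta_0=\min\Big\{\frac12,\frac{2\delta}{LA_1^2}\Big\}.
\]
The function $G$ is bounded and at least $1$. Since $\Phi$ is nonincreasing and $\Phi'$ is $L$-Lipschitz, on $\{v_k\le2A_0\}$ we have
\[
\Phi(v_{k+1})\le\Phi\big(v_k+\beta(\tilde w_k-v_k)\big)\le\Phi(v_k)-\beta\lambda(v_k)(\tilde w_k-v_k)+\tfrac12L\beta^2A_1^2.
\]
For $\beta\le\beta_0$, this and \eqref{tilt} give $e^{p\ell(v_k)}\E_kG(v_{k+1})\le e^{-\delta}G(v_k)$ on that event. If $v_k\ge2A_0$, then $v_{k+1}\ge A_0$, so $G(v_{k+1})=G(v_k)=1$, while $\ell(v_k)<0$. Hence for each finite $A$ there is $\rho_A<1$ such that
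\begin{equation}\label{low}
e^{p\ell(v_k)}\E_kG(v_{k+1})\le\rho_AG(v_k)\qquad\text{on }\{v_k\le A\}.
\end{equation}
If $\sigma\eta<2\varepsilon$, then $\ell<0$ everywhere, and \eqref{low} holds for every $\beta$ with $G\equiv1$.

\emph{Step 3: large values of the estimator.}
Fix a finite $q'\in(p,q]$. Let $\tau=1-p/q'\in(0,1)$ and $A=\max\{2A_0,2C_v/\beta\}$. Jensen's inequality gives
\begin{equation}\label{jen}
\E_kv_{k+1}^\tau\le\big((1-\beta)v_k+C_v\big)^\tau.
\end{equation}
The right side is at most $A^\tau$ if $v_k\le A$, and at most $(1-\beta/2)^\tau v_k^\tau$ if $v_k>A$. Define $V(u)=G(u)+cu^\tau$, where $c>0$ satisfies $cA^\tau e^{p\bar\ell}\le(1-\rho_A)/2$. Then
\[
\frac{e^{p\ell(v_k)}\E_kV(v_{k+1})}{V(v_k)}\le
\begin{cases}
(1+\rho_A)/2,&v_k\le A,\\[3pt]
\dfrac{1+c(1-\beta/2)^\tau A^\tau}{1+cA^\tau},&v_k>A.
\end{cases}
\]
Both bounds are less than one. Since $b_k\le e^{\ell(v_{k+1})}$, the process $W_k:=V(v_k)e^{p(\bar\ell-\ell(v_k))}\ge1$ satisfies \eqref{C1}.

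\emph{Step 4: verification of \eqref{C2}.}
The function $V(u)e^{p(\bar\ell-\ell(u))}$ is continuous and is asymptotic to $c'u^\tau$ at infinity, where $c'=ce^{p\bar\ell}$. So for each $\zeta\in(0,1)$ there is $C_\zeta$ with
\[
(1-\zeta)c'v_k^\tau-C_\zeta\le W_k\le(1+\zeta)c'v_k^\tau+C_\zeta.
\]
By \eqref{jen}, $\E_kv_{k+1}^\tau\le(1-\beta)^\tau v_k^\tau+C_v^\tau$. Choosing $\zeta$ with $\frac{1+\zeta}{1-\zeta}(1-\beta)^\tau<1$ proves the first inequality in \eqref{C2}, after enlarging $\rho<1$ if necessary. For the second, note that $b_k$ is bounded, and that $W_k$ lies between two positive multiples of $(1+v_k)^\tau$. It then suffices to apply H\"older's inequality:
\[
\E_k\big[\norm{\xi_{k+1}}^p(1+v_{k+1})^\tau\big]\le\big(\E_k\norm{\xi_{k+1}}^{q'}\big)^{p/q'}(1+v_k+C_v)^\tau.\qedhere
\]
\end{proof}

\begin{theo}\label{app}
Suppose Assumptions \ref{Af}, \ref{Ag} and \ref{Av} hold, and
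\[
\eta<\frac{2(s+\varepsilon)}{\sigma}.
\]
Fix any $p\in(0,\min\{\kappa,q\})$, and let $\beta\le\beta_0$ with $\beta_0$ from Proposition \ref{verify}. Then $\{y_k\}$ is almost surely asymptotically stationary, and $x_k-y_k\to0$ in probability. If $\sum_k\theta_k^p<\infty$, then $\{x_k\}$ is also almost surely asymptotically stationary. When $\sigma\eta<2\varepsilon$, no restriction on $\beta$ is needed.
\end{theo}
\begin{proof}
Proposition \ref{verify} supplies Assumption \ref{Ac}, so Theorem \ref{main} applies.
\end{proof}

\begin{exam}[Gaussian noise]
Consider AdamD where $d_k$ is $\F_k$-measurable and $\xi_{k+1}$ is independent of $\F_k$, with independent $N(0,s^2)$ coordinates. Then $\E_ke^{-\lambda g_{k,i}^2}\le(1+2\lambda s^2)^{-1/2}$, so we may take $S$ to be the square of an $N(0,s^2)$ variable. For $0<u<s^2$ this gives $I(u)=\frac12(u/s^2-1-\log(u/s^2))$, and hence $e^{I(u)}\ge s/\sqrt{eu}$.

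If $\sigma\eta\le s/\sqrt e$, it follows that $I(u)\ge\log(1+R(u))$ on $\{R>1\}$. As $R$ is bounded, $\kappa>1$ for every $\varepsilon>0$. So with $\theta_k=1/(k+1)$ and small $\beta$, the iterates themselves are almost surely asymptotically stationary, for every objective that satisfies Assumption \ref{Af} with $\D_f$ bounded.
\end{exam}

\subsection{Comments on the size of $\beta$}
The constant $\beta_0$ above comes from a compactness argument. For bounded estimators, the first two conclusions of Theorem \ref{main} follow from an explicit inequality.

\begin{prop}\label{explicit}
Suppose Assumptions \ref{Ag} and \ref{Av} hold with $s>0$, $w_k\le\bar w$ and $v_k\le\bar v$. For some $t\in(0,1)$, put
\[
\alpha=\frac{(1-\beta)s^2}{\beta\bar w},\qquad
\varrho=\max\Big\{\frac12,\ 1-\frac{\sigma\underline\eta}{\sqrt{\bar v}+\varepsilon},\ R(ts^2)\Big\}.
\]
Then Assumption \ref{Ac} holds for some $p>0$, provided that
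\begin{equation}\label{expl}
(te^{1-t})^\alpha\Big(\log4+\frac{1}{2\alpha(1-t)}\Big)<\log\frac1\varrho.
\end{equation}
\end{prop}
\begin{proof}
Fix a coordinate. Letting $\lambda\downarrow0$ in Assumption \ref{Av}(3) gives $\E_kw_k\ge s^2$, so \eqref{bern} holds. For $x\ge0$ we have
\[
1-e^{-x}\ge\frac{x}{1+x}\ge\frac{1-\beta}{\beta}\log\frac{1+x/(1-\beta)}{1+x},
\qquad\text{so}\qquad
\E_ke^{-\lambda w_k}\le\Big(\frac{1+\lambda\bar w}{1+\lambda\bar w/(1-\beta)}\Big)^\alpha.
\]
Apply this successively to the terms of $v_{k+N}\ge\beta\sum_{j<N}(1-\beta)^jw_{k+N-1-j}$. The product telescopes:
\[
\E_ke^{-\lambda v_{k+N}}\le\Big(\frac{1+(1-\beta)^N\lambda s^2/\alpha}{1+\lambda s^2/\alpha}\Big)^\alpha.
\]
For $u\in(0,1)$, Markov's inequality with $\lambda s^2/\alpha=1/u-1$ gives
\begin{equation}\label{tail}
\PP_k(v_{k+N}<us^2)\le(ue^{1-u})^\alpha\big(1+(1-\beta)^N/u\big)^\alpha.
\end{equation}

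Let $\tilde\ell(v)=\log\max\{\varrho,R(v)\}$. This function is bounded, and $b_k\le e^{\tilde\ell(v_{k+1})}$. Condition \eqref{expl} forces $\varrho<1$, so $\sigma\eta<2(s\sqrt t+\varepsilon)$. Therefore $R(v)\le2\sqrt{ts^2/v}$ for $0<v<ts^2$. Choose $u_0\in(0,t)$ with $R(0)\le2\sqrt{t/u_0}$. As $\varrho\ge1/2$, for all $v\geq0$ we get
\[
\tilde\ell(v)\le\log\varrho+\one\{v<ts^2\}\log4+\frac12\int_{u_0}^t\one\{v<us^2\}\frac{du}{u}.
\]
The derivative of $(ue^{1-u})^\alpha$ is $\alpha(1-u)(ue^{1-u})^\alpha/u$. Hence $\int_0^t(ue^{1-u})^\alpha\,du/u\le(te^{1-t})^\alpha/(\alpha(1-t))$. By \eqref{tail} and \eqref{expl}, $\E_k\tilde\ell(v_{k+N})$ is thus at most a fixed negative constant for all $k$ and all large $N$.

We can therefore fix $N$ and $K\ge1$ such that $X_k:=\sum_{j=1}^N\tilde\ell(v_{k+j})$ satisfies $\E_kX_k\le-1$ and $|X_k|\le K$ for all $k$. With $p=1/(2K^2)$,
\[
\E_k[(b_k\cdots b_{k+N-1})^p]\le\E_ke^{pX_k}\le1-p+p^2K^2=1-p/2=:\rho^N.
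\]
Set $W_k=\sum_{j=0}^{N-1}\rho^{-j}\E_k[(b_k\cdots b_{k+j-1})^p]$, where the empty product is $1$. Then
\[
\E_k[b_k^pW_{k+1}]=\rho\sum_{j=1}^N\rho^{-j}\E_k[(b_k\cdots b_{k+j-1})^p]\le\rho W_k,
\]
because the term $j=N$ is at most $1$. Finally, \eqref{C2} holds since $W_k$ and $b_k$ are bounded and $p\le2$.
\end{proof}

The left side of \eqref{expl} decays exponentially in $1/\beta$ and does not involve $\varepsilon$. In particular, if $\sigma\eta<2s$, a single $\beta$ works for all $\varepsilon\in(0,1]$.

As an illustration, take the values $\beta=10^{-4}$, $\varepsilon=10^{-8}$ and $\sigma=5\times10^{-3}$ from \cite{DXT}, with $v_0=0$. Suppose, hypothetically, that $|g_{k,i}|\le0.02$ and $s=10^{-3}$. For $t=1/4$ and $[\underline\eta,\eta]=[5\times10^{-6},10^{-1}]$, the left side of \eqref{expl} is below $2\times10^{-7}$ and the right side exceeds $10^{-6}$. So every stepsize schedule in this interval is covered, whereas \eqref{old} covers none.

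\section{Sharpness of the Stepsize Conditions}

In this section the method is AdamD \eqref{AdamD} with $\eta_k\equiv\eta$ and a deterministic initial point, and $\theta_k\in(0,1]$ is nonincreasing.

\begin{assumpt}\label{As}
The variable $S$ takes values in $[0,\bar w]$, and $s^2=\E S>0$. Let $\mu$ be the law of $\sqrt S$ multiplied by an independent fair sign. There are a coordinate $i$ and a constant $c_0>0$ such that, for every $k$:
\begin{enumerate}
\item $g_{k,i}^2$ is independent of $\F_k$ and has the law of $S$;
\item the conditional law of $g_{k,i}$ given $\F_k$ is at least $c_0\mu$.
\end{enumerate}
\end{assumpt}

Every such $S$ is realized by a strongly convex problem.

\begin{exam}\label{ex}
Let $n=1$, $x_*=\E\sqrt S/(6\sigma)$ and $f(x)=\frac13(\E\sqrt S)\,|x-x_*|$, with $\D_f=\partial f$. Then $\X=\{x_*\}$ and $x_*\neq0$. Let $S_k\sim S$ and let $\omega_k$ be uniform on $\{-1,0,1\}$, all independent. With $\mathrm{sgn}(0)=1$, define
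\[
g_k=\begin{cases}\sqrt{S_k}\,\omega_k,&\omega_k\ne0,\\ \sqrt{S_k}\,\mathrm{sgn}(x_k-x_*),&\omega_k=0.\end{cases}
\]
Then $d_k:=\E_kg_k\in\partial f(x_k)$ and the noise is bounded. Assumptions \ref{Af}, \ref{Av} and \ref{As} hold, with $c_0=2/3$. Assumption \ref{Ag} holds with $q=\infty$ if $\theta_k\log k\to0$.
\end{exam}

We work in the coordinate $i$ and drop its index. There, $v_k\le\bar v:=\max\{v_0,\bar w\}$ and $|m_k|\le\max\{|m_0|,\sqrt{\bar w}\}$. So $\{y_k\}$ is bounded, and $|g_k-m_k|\le\sigma B$ for a deterministic $B>0$.

Given $1<Q<Q_1$, put $K=BQ_1/(Q_1-Q)$, and call step $j$ \emph{expanding} if $a_j-1=R(v_{j+1})\ge Q_1$. The forcing term in \eqref{zrec} could in principle cancel the growth caused by expanding steps. The next lemma shows that it fails to do so with probability bounded away from zero.

\begin{lem}\label{escape}
Suppose Assumption \ref{As} holds.
\begin{enumerate}
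\item If step $j$ is expanding and $|z_j|\ge K\theta_j$, then $|z_{j+1}|\ge Q|z_j|\geq K\theta_{j+1}$ and $z_jz_{j+1}<0$.
\item Let $Q^Ts\ge\sigma K$ and $Q_1(1-\theta_k)\ge Q$. Let $A\subset[s^2,\bar w]\times[0,\bar w]^T$ be a Borel set. Suppose that, on an event in $\F_k$, every value of $(g_k^2,\dots,g_{k+T}^2)$ in $A$ makes the steps $k,\dots,k+T$ expanding. Then on that event
\[
\PP_k\big((g_k^2,\dots,g_{k+T}^2)\in A,\ |z_{k+T+1}|\ge K\theta_k\big)\ge\tfrac12c_0^{T+1}\,\PP\big((S_0,\dots,S_T)\in A\big),
\]
where the $S_j$ are independent copies of $S$.
\end{enumerate}
\end{lem}
\begin{proof}
For item 1, the forcing term in \eqref{zrec} has modulus at most $B\theta_j\le(1-Q/Q_1)|z_j|$, and the multiplier is at most $-Q_1$.

For item 2, fix the state at time $k$. Then $z_{k+T+1}$ is a deterministic function of the inputs $(g_k,\dots,g_{k+T})$. Compare an input whose squares lie in $A$ with the input obtained by changing the sign of $g_k$ only. Both produce the same estimators and multipliers. Let $\Delta$ denote the difference between the two runs, and let $D=2\theta_k|g_k|/\sigma$. Then $|\Delta z_{k+1}|\ge D$, and $|\Delta m_j|\le\sigma D$ for $j>k$. If $k<j\le k+T$ and $|\Delta z_j|\ge D$, then \eqref{zrec} gives
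\[
|\Delta z_{j+1}|\ge Q_1(|\Delta z_j|-\theta_jD)\ge Q_1(1-\theta_k)|\Delta z_j|\ge Q|\Delta z_j|.
\]
By induction, $|\Delta z_{k+T+1}|\ge Q^TD\ge2K\theta_k$. So at least one of the two inputs gives $|z_{k+T+1}|\ge K\theta_k$.

The sign change preserves $\mu^{\otimes(T+1)}$. Hence the successful inputs have $\mu^{\otimes(T+1)}$-measure at least $\frac12\PP((S_0,\dots,S_T)\in A)$. By iterated conditioning, the conditional law of the inputs given $\F_k$ is at least $c_0^{T+1}\mu^{\otimes(T+1)}$, which proves the claim.
\end{proof}

\subsection{The threshold for $\eta$}

\begin{theo}\label{diverge}
Consider Example \ref{ex} with $S\equiv s^2>0$, $\theta_k\log k\to0$ and $\sigma\eta>2(s+\varepsilon)$. For every $\beta\in(0,1)$ and every initial point, almost surely $|x_k|\to\infty$ and $y_k\to0\notin\X$.
\end{theo}
\begin{proof}
Here $v_k\to s^2$ deterministically, and $R(s^2)>1$. So for suitable $1<Q<Q_1$, all sufficiently late steps are expanding. Apply Lemma \ref{escape}(2) with $A=\{s^2\}^{T+1}$ on consecutive late blocks of length $T+1$. Each block succeeds with conditional probability at least $c_0^{T+1}/2$, so almost surely one of them does. From then on, by Lemma \ref{escape}(1), $z_k$ grows geometrically and alternates in sign. As $\{y_k\}$ is bounded, $|x_k|\to\infty$.

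It follows that $d_k=\frac s3\,\mathrm{sgn}(x_k-x_*)$ eventually alternates in sign. Since $\theta_k$ is nonincreasing, $|\sum_{j=l}^k\theta_jd_j|\le s\theta_l/3$ for large $l$. Together with Proposition \ref{noise}, this shows that $\{g_k\}$ is negligible. Lemma \ref{avg} gives $m_k\to0$.
\end{proof}

By Jensen's inequality, this example satisfies Assumption \ref{Av}(3) for every $S$ with mean $s^2$. So for no such $S$ can the constant $2(s+\varepsilon)/\sigma$ in Theorem \ref{app} be increased.

\begin{rmk}
Algorithm 1 in the October 2023 version of \cite{DXT} lists the condition $\eta\le1/(\sigma\varepsilon)$, whereas its convergence proof invokes \eqref{old} with $M_v=1/\varepsilon$. Theorem \ref{diverge}, whose objective $f$ is an average of three Lipschitz semialgebraic functions, shows that the listed condition is not sufficient.
\end{rmk}

\subsection{The threshold for $\{\theta_k\}$}

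\begin{theo}\label{spikes}
Suppose Assumption \ref{As} holds, and let $\kappa<p<\infty$. There is $\beta_1>0$ such that for every $\beta\le\beta_1$, almost surely
\[
\limsup_{k\to\infty}\frac{|z_k|}{\theta_kk^{1/p}}>0.
\]
\end{theo}
\begin{proof}
By \eqref{kappa} there is $u\ge0$ with $R(u)>1$ and $I(u)<p\log R(u)$. By continuity of $R$, we can choose $u'>u$, $Q$ and $h$ such that
\[
1<Q<Q_1:=R(u'),\qquad I(u)<h<p\log Q.
\]
Call a block of $N$ consecutive steps \emph{quiet} if the sum of $g_j^2$ over it is at most $Nu$. By Proposition \ref{cramer} we can fix $N$ such that a block is quiet with probability at least $e^{-hN}$, independently of the past.

\emph{Step 1: quiet blocks hold the estimator down.}
Across a quiet block, $v_{k+N}\le(1-\beta)^Nv_k+\beta Nu$, and the intermediate values are at most $v_k+\beta Nu$. The fixed point of the first bound is $u_\beta=\beta Nu/(1-(1-\beta)^N)$, which tends to $u$ as $\beta\to0$. Choose $\beta_1$ such that
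\[
u_\beta+\beta\bar w<u'':=u'-\beta Nu\qquad\text{for all }\beta\le\beta_1.
\]
Fix such a $\beta$, and choose $L_0$ with $u_\beta+(1-\beta)^{NL_0}\bar v+\beta\bar w\le u''$. After $L_0$ quiet blocks and one arbitrary step, the estimator is at most $u''$. During any further quiet blocks it is at most $u''$ at the ends of blocks, and at most $u'$ throughout. So the arbitrary step and all these further steps are expanding.

\emph{Step 2: one trial.}
Fix a multiple $T$ of $N$ with $Q^Ts\ge\sigma K$. For $L\ge1$, a trial consists of three consecutive stages, and it succeeds if all of the following occur.
\begin{enumerate}
\item[(a)] There are $L_0$ quiet blocks.
\item[(b)] The next step $k$ has $g_k^2\ge s^2$ and is followed by $T/N$ quiet blocks, and $|z_{k+T+1}|\ge K\theta_k$.
\item[(c)] There are $L$ more quiet blocks.
\end{enumerate}
Note that $\PP(S\ge s^2)>0$. By Step 1 and Lemma \ref{escape}(2), a sufficiently late trial succeeds with conditional probability at least $c_1e^{-hNL}$. Here $c_1>0$ depends neither on $L$ nor on the starting time. By Lemma \ref{escape}(1), a successful trial ending at time $k'$ has $|z_{k'}|\ge K\theta_{k'}Q^{NL}$.

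\emph{Step 3: many trials.}
For large $j$, take $L=\lceil j\log2/(Np\log Q)\rceil$, so that $Q^{NL}\ge2^{j/p}$. The interval $[2^j,2^{j+1})$ contains at least $c_22^j/j$ disjoint trials. The probability that all of them fail is at most
\[
\exp\big(-c_3\,2^{j(1-h/(p\log Q))}/j\big),
\]
with constants $c_2,c_3>0$. This is summable in $j$. So almost surely, for every large $j$, some $k'\in[2^j,2^{j+1}]$ satisfies $|z_{k'}|\ge K\theta_{k'}(k'/2)^{1/p}$.
\end{proof}

\begin{coro}\label{dich}
Suppose Assumptions \ref{Af} and \ref{Ag} hold with $q=\infty$, and Assumptions \ref{Av} and \ref{As} hold with the same $S$, as in Example \ref{ex}. Let $\sigma\eta<2(s+\varepsilon)$ and $\theta_k=(k+1)^{-\gamma}$ with $\gamma\in(0,1]$. For all sufficiently small $\beta$, the sequence $\{y_k\}$ is almost surely asymptotically stationary, $x_k-y_k\to0$ in probability, and:
\begin{enumerate}
\item if $\gamma\kappa>1$, then $\{x_k\}$ is almost surely asymptotically stationary;
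\item if $\gamma\kappa<1$, then $\{x_k\}$ is almost surely unbounded.
\end{enumerate}
\end{coro}
\begin{proof}
The first assertions follow from Theorem \ref{app}. For item 1, apply that theorem with $p\in(1/\gamma,\kappa)$. For item 2, apply Theorem \ref{spikes} with $p\in(\kappa,1/\gamma)$, and recall that $\{y_k\}$ is bounded.
\end{proof}

Both cases occur. Suppose $\PP(S=0)>0$ and $2\varepsilon<\sigma\eta<2(s+\varepsilon)$. Then $0<\kappa\le-\log\PP(S=0)/\log R(0)<\infty$. Moreover, $\kappa\to\infty$ as $\sigma\eta\downarrow2\varepsilon$, and $\kappa\to0$ as $\varepsilon\downarrow0$ with $\sigma\eta<2s$ fixed. For a logarithmic schedule such as $\theta_k=(\log(k+3))^{-3/2}$ and small $\beta$, Theorem \ref{spikes} gives unbounded iterates as soon as $\sigma\eta>2\varepsilon$. Hence convergence in probability in Theorem \ref{main}(2) cannot in general be strengthened to almost sure convergence.

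\section{Conclusion}
Contraction in the mean is enough for \eqref{FW} to approach the stationary set of \eqref{UOP}. For AdamD with small $\beta$, this raises the stepsize bound from $2\varepsilon/\sigma$ to the optimal value $2(s+\varepsilon)/\sigma$. The rescaled momentum $-m_k/\sigma$ keeps its almost sure guarantee throughout this range, which makes it a natural output of the method. For $\theta_k=(k+1)^{-\gamma}$ and bounded noise, the corresponding guarantee for the iterates has its threshold at $\gamma=1/\kappa$.

The larger range relies on a lower bound for the second moments along the whole run, which can fail, for example at inactive ReLU units. We have not treated the boundary cases $\sigma\eta=2(s+\varepsilon)$ and $\gamma\kappa=1$. The exponent $\kappa$ is sharp as $\beta\to0$, and the exact exponent at a given $\beta$ remains open.

\end{document}
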